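# Memory–Sample Tradeoffs for Critic-Free Learning in Discrete-Time Linear Zero-Sum Games: A Fisher-Information Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—The saddle-point policy of a linear zero-sum game with $n$ states and few inputs has $O(n)$ entries, whereas a critic or a model has order $n^2$. This article determines, up to a logarithmic factor, the worst-case statistical cost of learning the policy with limited memory. The setting is discrete time, with one trajectory of length $T$ driven by Gaussian noise with independent coordinates. The loss is the mean-square gain error, and the benchmark is the asymptotic error of least-squares certainty equivalence.

On an explicit family with two inputs and noise level of order $n$, every learner that keeps $S\ge n\log n$ bits between samples exceeds the benchmark by a factor $\Omega(n^2/S)$, for all $T$ beyond a polynomial in $n$. The learner may compute without limit and may choose bounded, $O(\log n)$-bit inputs adaptively.

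Conversely, fix the number of inputs, assume a known stabilizing anchor, and let $T$ exceed a polynomial in the dimension and conditioning. For $S$ at least a constant times $n\log T$, a factor $O(1+n^2\log T/S)$ is then attained on every game, up to a lower-order term. If the optimal closed loop settles in $\tau$ steps, $O(n\tau\log T)$ bits attain the benchmark itself, and $\Omega(n\min\{n,\tau\})$ bits are needed in the worst case.

## I. Introduction

Linear-quadratic zero-sum games underlie $H_\infty$ state-feedback design [1]. When the plant is unknown, their saddle points are usually learned by identifying a model or by policy iteration with a quadratic critic [2], [3]. For a plant with $n$ states and $s$ inputs, both approaches store at least order $n^2$ numbers to produce a gain with $sn$ entries. Avoiding this storage is one of the attractions of methods that work with the policy alone, such as policy gradient [4].

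Wu, Zhu, and Su recently showed that the critic can be eliminated from continuous-time policy iteration, first for the linear-quadratic regulator (LQR) [5] and then for zero-sum games [6]. They treat the value matrix as a nuisance parameter, project it out of noise-free data, and prove that the policy update can be unique even when the critic is not identifiable. They report large memory savings, although their retained statistics still grow as $n^3$ in their scaling study. Their work raises a question about all algorithms: can the memory be reduced to the size of the policy, and how much data does that cost?

Memory is a standard way to define model-free learning [7], but the known comparisons in linear control do not address it. Tu and Recht [8] proved dimension-dependent gaps between certainty equivalence and two specific methods, least-squares temporal differences and policy gradient. The separation in [9] concerns discrete decision processes and restricts how the learner sees the state. The statistical lower bounds in [10], [11] allow unlimited memory. Outside control, memory–sample tradeoffs are known for parity learning [12], correlation detection [13], and noiseless Gaussian regression [14], [15]. In the last problem the gap is logarithmic in the accuracy. To our knowledge, no polynomial memory–sample tradeoff was known for learning a linear-quadratic gain.

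This article establishes such a tradeoff in discrete time and shows that it is tight up to a logarithm. In the hard games, one block of the state is expressed in an unknown orthonormal frame. Neither the policy nor the value matrix depends on the frame. Nevertheless, a learner must remember the frame to use its samples efficiently.

The lower bound builds on Fisher-information bounds for quantized data [16] and on ideas from distributed correlation estimation [17]. The additional step is a splitting of the process noise that controls what the learner knows about the frame. The upper bound combines shifted rounding [18], [19] with one-step estimation [20, Sec. 5.7].

Three results are proved.

1) For learners with $S$ bits of memory and bounded, finitely quantized inputs, we prove a lower bound on the gain error that persists for arbitrarily long trajectories (Theorem 1). At high noise the loss is a factor of order $n^2/S$. At unit noise it is still polynomial for policy-sized memory.

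2) For a stored noise-free batch and inverse-polynomial accuracy, we show that memory times the number of passes is $\Omega(n^2)$ in the worst case (Theorem 2).

3) Given a stabilizing anchor and a polynomial burn-in, we match the first bound up to a factor $O(\log T)$, for a fixed number of inputs. We also show that nearly policy-sized memory loses nothing to first order when the optimal closed loop is fast (Theorem 3 and Corollary 1).

*Notation:* The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Standard basis vectors are written $\mathbf e_i$, with $\mathbf e_i=0$ if $i$ is out of range. The operator $\operatorname{col}$ stacks blocks vertically. Logarithms are natural, and $\mathsf I(\cdot\,;\cdot)$ is mutual information. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $O(1)$ exponents are also absolute.

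## II. System Model and Zero-Sum Game

Consider

$$
x_{t+1}=Ax_t+B_1u_t+B_2w_t+Dg_t,\qquad x_0=0, \tag{1}
$$

where $x_t\in\mathbb R^n$, the matrix $D$ is diagonal and possibly singular, and the $g_t$ are independent standard Gaussian vectors. Put $v_t=\operatorname{col}(w_t,u_t)\in\mathbb R^s$, $p=n+s$, and

$$
B=[B_2\ \ B_1],\qquad F=[A\ \ B],\qquad \phi_t=\operatorname{col}(x_t,v_t).
$$

The matrices $F$ and $D$ are unknown. The weights $Q\succeq0$ and $R_g=\operatorname{diag}(-\gamma^2I,R)$, with $R\succ0$, are known.

For the noise-free dynamics, $u$ minimizes and $w$ maximizes $\sum_t(x_t^\top Qx_t+v_t^\top R_gv_t)$. The game algebraic Riccati equation (GARE) is

$$
P=Q+A^\top PA_*,\quad A_*=A+B\Theta,\quad \Theta=-H^{-1}B^\top PA,\quad H=R_g+B^\top PB. \tag{2}
$$

A solution is stabilizing if $A_*$ is Schur stable. If also $P\succeq0$ and $\gamma^2I\succ B_2^\top PB_2$, then $v=\Theta x$ is the feedback saddle point [1]. We write $\Theta(F)$ for the stabilizing gain. Deleting $w$ gives the LQR.

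As in [6], data are collected around a known anchor $\Theta_{\rm a}$ for which $A_{\rm a}=A+B\Theta_{\rm a}$ is stable. Thus $v_t=\Theta_{\rm a}x_t+\bar v_t$, and the learner chooses $\bar v_t$. Let $\Sigma$ be the stationary covariance of $\phi_t$ when all entries of the $\bar v_t$ are independent random signs.

**Definition 1.** For $\kappa\ge p$, the game is *$\kappa$-regular* if (2) has a stabilizing solution, the matrices $F,D,Q,R_g,R_g^{-1},\Theta_{\rm a},P,H^{-1},\Sigma^{-1}$ have norm at most $\kappa$, and

$$
\|A_{\rm a}^t\|,\ \|A_*^t\|\le\kappa(1-1/\kappa)^t\qquad(t\ge0).
$$

**Definition 2.** An *$(S,b)$-learner* has a memory $M_t$ with at most $2^S$ values and an input alphabet of at most $2^b$ points in $[-1,1]^s$, where $b\ge1$. For $t=0,\dots,T$ it sets

$$
(M_t,\bar v_t)=\psi_t(M_{t-1},x_t),
$$

and it finally outputs $\widehat\Theta=\psi(M_T)$. The maps are arbitrary measurable functions. They may depend on the known data and on an unlimited random seed. The risk is $\mathsf R=\mathbb E\|\widehat\Theta-\Theta(F)\|_F^2$.

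Only the memory carried between samples is charged. The inputs are quantized because a learner could otherwise store unlimited information in noise-free states of the plant.

Under random-sign inputs, the least-squares estimate of $F$ has asymptotic error $T^{-1/2}DG\Sigma^{-1/2}$, where $G$ is a standard Gaussian $n\times p$ matrix. We therefore take $\mathsf V/T$ as the *benchmark*, where

$$
\mathsf V=\mathbb E\big\|\Theta'(F)[DG\Sigma^{-1/2}]\big\|_F^2. \tag{3}
$$

This is the asymptotic squared error of certainty equivalence with every entry of $F$ treated as unknown.

**Lemma 1.** *Let the game be $\kappa$-regular. On a ball of radius $\kappa^{-C}$ around $F$, the stabilizing solution exists, the bounds on $P$, $H^{-1}$, and $A_*^t$ hold with $2\kappa$ in place of $\kappa$, and the first two derivatives of $P$ and $\Theta$ are bounded by $\kappa^{O(1)}$. Moreover,*

$$
-H\,\Theta'(F)[\Delta]=\sum_{j\ge0}\Lambda_j^\top\Delta\,\Xi A_*^j+\sum_{j\ge0}(\Delta\Upsilon_j)^\top PA_*^{j+1}, \tag{4}
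$$

*where $\Xi=\operatorname{col}(I,\Theta)$, $\Lambda_j=PA_*^jB$, $\Upsilon_0=\operatorname{col}(0,I_s)$, and $\Upsilon_j=\Xi A_*^{j-1}B$ for $j\ge1$.*

*Proof.* The GARE residual is rational in $(F,P)$. Within distance $\kappa^{-C}$ of the solution, its first two derivatives are bounded by $\kappa^{O(1)}$. Its derivative in $P$ at the solution is $Z\mapsto A_*^\top ZA_*-Z$, whose inverse has norm at most $\kappa^3$. The contraction proof of the implicit function theorem gives the solution and its derivative bounds. Stability persists because $\|(A_*+Z)^t\|\le\kappa(1-1/\kappa+\kappa\|Z\|)^t$.

Next, write (2) as

$$
P=Q+\Theta^\top R_g\Theta+A_*^\top PA_*,\qquad R_g\Theta+B^\top PA_*=0.
$$

Differentiating the first identity and using the second gives

$$
P'=\sum_{j\ge0}(A_*^\top)^j\big[(\Delta\Xi)^\top PA_*+A_*^\top P\Delta\Xi\big]A_*^j.
$$

Differentiating the second gives $-H\Theta'=(\Delta\Upsilon_0)^\top PA_*+B^\top P\Delta\Xi+B^\top P'A_*$. Substitution proves (4). ∎

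## III. Delay-Line Games

Fix an even integer $h$ with $4\le h\le n/3$. Put $m=n-2h$, and let $\sigma\ge1$. Let $J$ be the $h\times h$ shift, $J\mathbf e_i=\mathbf e_{i+1}$. For $x=\operatorname{col}(z,\xi,y)\in\mathbb R^h\times\mathbb R^h\times\mathbb R^m$, consider

$$
\begin{aligned}
z_{t+1}&=Jz_t+\mathbf e_1(u_t+w_t),\\
\xi_{t+1}&=J\xi_t+\mathbf e_1\varepsilon_t,\\
y_{t+1}&=Xz_t+Y\xi_t+\sigma\nu_t .
\end{aligned} \tag{5}
$$

Here $\varepsilon_t$ and $\nu_t$ are independent standard Gaussians, $X,Y\in\mathbb R^{m\times h}$, and $X^\top X=I$. Take $Q=I$, $R=1$, $\gamma^2=4h$, and $\Theta_{\rm a}=0$. This is a feedforward problem in which one actuator counteracts a measured signal at $m$ sensors.

**Lemma 2.** *Define $\mu\in\mathbb R^h$ by $\mu_k=\sum_{i=1}^{h-k}(X^\top Y)_{i,i+k}$. The saddle point of (5) is*

$$
u=-\frac{\mu^\top\xi}{2h+1/2},\qquad w=-\frac{u}{\gamma^2}. \tag{6}
$$

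*It satisfies $A_*^{2h}=0$. With $\alpha=(1-\gamma^{-2})/(2h+1/2)$,*

$$
x^\top Px=\|y\|^2+\sum_{t\ge0}\Big(\|J^tz\|^2+\|J^t\xi\|^2+\|XJ^tz+YJ^t\xi\|^2-\alpha(\mu^\top J^t\xi)^2\Big). \tag{7}
$$

*Proof.* The number $a_t=u_t+w_t$ occupies position $i$ of $z_{t+i}$ for $1\le i\le h$. Without noise, $\xi_{t+i}=J^i\xi_t$. Since $X^\top X=I$, the input-dependent part of the payoff is

$$
\sum_{t\ge0}\big(u_t^2-\gamma^2w_t^2+2ha_t^2+2a_t\mu^\top\xi_t\big).
$$

Each summand is strictly convex in $u_t$ and strictly concave in $w_t$. Its saddle point is (6), with value $-\alpha(\mu^\top\xi_t)^2$. Hence (7) is the payoff of (6).

The inputs do not affect $\xi$, so changing $v_0$ does not change the later inputs prescribed by (6). Stationarity in $v_0$ therefore gives $H\Theta+B^\top PA=0$, and (2) follows. Finally, $\mu_h=0$ implies $a_t=0$ for $t\ge h-1$, so $x_{2h}=0$. ∎

Let $\mathcal F(n,h,\sigma)$ be the subfamily in which

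$$
Y=X\mathcal T_\theta,\qquad \mathcal T_\theta=\sum_{k=1}^{h/2}\theta_k(J^\top)^k,\qquad |\theta_k|\le1/h. \tag{8}
$$

Then $\|\mathcal T_\theta\|\le1/2$, and $\mu_k=(h-k)\theta_k$ for $k\le h/2$, with $\mu_k=0$ otherwise. Both $\Theta$ and $P$ depend on $\theta$ alone.

**Lemma 3.** *Every game in $\mathcal F(n,h,\sigma)$ is $C(n+\sigma)$-regular and has $\mathsf V\le C\sigma^2$.*

*Proof.* Under (6), the sequence $(a_t)$ is a convolution of the entries of $\xi_0$ with a kernel of $\ell_1$ norm at most $1/4$. Hence $\|A_*^j\|\le C$ for all $j$. Also $\|A^j\|\le C$, $A^{h+1}=0$, $\|\Xi\|\le C$, and $\|P\|\le Ch$. By (7),

$$
H=\begin{bmatrix}-2h&2h\\2h&2h+1\end{bmatrix},\qquad\|H^{-1}\|\le C/h.
$$

Under random signs, $(z,\xi,v)$ has stationary covariance at least $I$. A linear form with coefficient $a$ on $(z,\xi,v)$ and $a'$ on $y$ thus has variance at least

$$
\sigma^2\|a'\|^2+(\|a\|-2\|a'\|)_+^2.
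$$

Therefore $\Sigma\succeq cI$, which completes the proof of regularity. It also shows that it suffices to bound (3) with $\Sigma$ replaced by $I$.

Set $\Delta=DG$ in (4). Both columns of $A_*^jB$ equal $b_j=\operatorname{col}(\mathbf e_{j+1},0,X\mathbf e_j)$. These vectors are mutually orthogonal, satisfy $\Theta b_j=0$, and vanish for $j>h$. Since $A_*$ has rank at most $2h$, we have $\|A_*^j\|_F^2\le Ch$ for $j\ge1$.

The only nonzero rows of $DP$ are its $y$-rows, which equal $\sigma[0\ \ 0\ \ I]$, and the row of the first coordinate of $\xi$. We need two facts about the latter row, both read from (7).

- Its $y$-part vanishes. So does its $z$-part, because $\mathcal T_\theta\mathbf e_{t+1}$ is supported on indices at most $t$, whereas $J^tz$ is supported on indices above $t$.
- Its off-diagonal $\xi$-entries are bounded by $h\|\theta\|^2+\alpha\|\mu\|^2\le1$.

The first fact gives $DPb_j=\operatorname{col}(0,0,\sigma X\mathbf e_j)$. These vectors are orthogonal, so each row of the first sum in (4) has second moment

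$$
\sigma^2\sum_{j=1}^h\|\Xi A_*^j\|_F^2\le C\sigma^2h^2.
$$

For a fixed column index, the columns of the $\Upsilon_j$ are orthogonal and have squared norm at most $2$. Each row of the second sum therefore has second moment at most $2\sum_{j=0}^{h+1}\|DPA_*^{j+1}\|_F^2$. The row of $A_*$ for the first coordinate of $\xi$ is zero, so the corresponding diagonal entry of $P$ does not contribute. By the second fact, each summand is at most $C\sigma^2h$. Multiplying by $\|H^{-1}\|^2$ proves the claim. ∎

## IV. Memory Lower Bounds

The first lemma says that a short message cannot describe a Gaussian vector well along a direction that its sender hardly knows. The trace estimate in its proof is the one used in [16]. The bound on the quadratic form uses the Gaussian linearization of [21].

**Lemma 4.** *Let a random vector $X$ satisfy $\mathbb Ee^{\langle a,X\rangle}\le e^{\beta\|a\|^2/2}$ for all $a$. Let $\mathcal O$ be any random element, and let $W$ be independent of $(X,\mathcal O)$. Let $G=G(W)$ be centered Gaussian with covariance at most $\lambda I$. If $Z'=Z'(\mathcal O,W)$ takes at most $e^{S_0}$ values, then*

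$$
\mathbb E\Big[\big(\mathbb E[\langle X,G\rangle\mid X,\mathcal O,Z']\big)^2\Big]\le4\beta\lambda\big(S_0+\mathsf I(X;\mathcal O)\big). \tag{9}
$$

*Proof.* We may assume $\lambda>0$. Put $g=\mathbb E[G\mid\mathcal O,Z']$ and $\mathcal C=\mathbb E[gg^\top\mid\mathcal O]$. Given $\mathcal O$, the pair $(G,Z')$ is independent of $X$. The left side of (9) is therefore $\mathbb E[X^\top\mathcal CX]$. Jensen's inequality gives $\mathcal C\preceq\lambda I$.

Suppose a value of $Z'$ has conditional probability $\pi_0$ given $\mathcal O$. Its conditional mean $g$ satisfies $e^{\langle a,g\rangle}\le\pi_0^{-1}e^{\lambda\|a\|^2/2}$ for every $a$. Taking $a=g/\lambda$ gives $\|g\|^2\le2\lambda\log(1/\pi_0)$. Averaging yields $\operatorname{tr}\mathcal C\le2\lambda S_0$.

Fix $\mathcal O$. Let $X'$ have the unconditional law of $X$, and let $\zeta$ be an independent standard Gaussian vector. Then

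$$
\begin{aligned}
\mathbb E\exp\frac{X'^\top\mathcal CX'}{4\beta\lambda}
&=\mathbb E\exp\frac{\langle\mathcal C^{1/2}\zeta,X'\rangle}{\sqrt{2\beta\lambda}}
\le\mathbb E\exp\frac{\zeta^\top\mathcal C\zeta}{4\lambda}\\
&=\det\Big(I-\frac{\mathcal C}{2\lambda}\Big)^{-1/2}
\le e^{\operatorname{tr}\mathcal C/(2\lambda)}\le e^{S_0}.
\end{aligned}
$$

Apply the entropy inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$ to the conditional and unconditional laws of $X$. Averaging over $\mathcal O$ proves (9). ∎

**Lemma 5.**

*(a) If $X$ is uniform on $\{X\in\mathbb R^{m\times h}:X^\top X=I\}$, then the hypothesis of Lemma 4 holds with $\beta=3/m$.*

*(b) Let $\ell=h\lceil\log h\rceil$, and let $\lambda=\|\sum_t\xi_t\xi_t^\top\|$, where the sum runs over at most $\ell$ consecutive times. Then $\mathbb E\lambda^2\le C\ell^2$.*

*Proof.* (a) Write a standard Gaussian $m\times h$ matrix as $G=X(G^\top G)^{1/2}$. The two factors are independent. By rotational invariance, $\mathbb E[G\mid X]=a_0X$, where $a_0$ is the mean of a uniformly chosen singular value of $G$. That singular value has second moment $m$ and fourth moment $m(m+h+1)$. Hölder's inequality gives

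$$
a_0^2\ge\frac{m^2}{m+h+1}\ge\frac m3.
$$

By Jensen's inequality, $\mathbb Ee^{\langle a,X\rangle}\le\mathbb Ee^{\langle a,G\rangle/a_0}\le e^{3\|a\|_F^2/(2m)}$.

(b) Cover the times by $\ell/h$ consecutive segments of length $h$. On segment $i$, the numbers $a^\top\xi_t$ are entries of the circular convolution of the zero-padded vector $a$ with a vector $\epsilon_i$ of $2h$ consecutive noises. Noises at negative times are zero. Parseval's identity gives

$$
\lambda\le\max_\omega q_\omega,\qquad q_\omega=\sum_i|\widehat\epsilon_i(\omega)|^2,
$$

where $\omega$ ranges over the $2h$ frequencies of the unnormalized discrete Fourier transform.

Each noise occurs in at most two of the $\epsilon_i$. Thus $q_\omega$ is a positive semidefinite Gaussian quadratic form with norm at most $4h$ and trace at most $2\ell$. Hence $\mathbb Ee^{q_\omega/(16h)}\le e^{\ell/(4h)}$, and

$$
\Pr(\lambda>a)\le2h\,e^{\ell/(4h)-a/(16h)}\qquad(a>0).
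$$

Integrating this tail bound proves the claim. ∎

**Theorem 1.** *Let $h$ be even with $4\le h\le n/3$, let $\sigma\ge1$, and let $T\ge h^2$. For every $(S,b)$-learner, some game in $\mathcal F(n,h,\sigma)$ has*

$$
\mathsf R\ \ge\ c\min\left\{\frac1h,\ \ \frac{\sigma^2}{T}\cdot\frac{nh}{S+hb+\sigma^{-2}h^3\log h}\right\}. \tag{10}
$$

*On every game in the family, the benchmark is at most $C\sigma^2/T$.*

*Proof.* The last statement is Lemma 3. For (10), draw $X$ uniformly. Independently, draw each $\theta_k$ from the density $h\cos^2(\pi h\theta_k/2)$ on $[-1/h,1/h]$, whose Fisher information is $\pi^2h^2$. We bound the Bayes risk, so the learner's seed may be fixed.

*Step 1: Reduction to one block.* Condition on the whole path $\xi$, which is independent of $(X,\theta)$ and of the $\nu_t$. Define

$$
Z_t=(M_t,v_t,v_{t-1},\dots,v_{t-h}).
$$

This variable takes at most $e^{S_0}$ values, where $S_0=S+(h+1)b$. It determines $z_t$ and $z_{t+1}$. Therefore $Z_{t+1}$ is a function of $(Z_t,y_{t+1})$ that does not involve $(X,\theta)$. Moreover,

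$$
y_{t+1}=Xq_t+\sigma\nu_t,\qquad q_t=z_t+\mathcal T_\theta\xi_t,\qquad\|q_t\|\le\rho_t:=2\sqrt h+\|\xi_t\|.
$$

Given $(X,\theta,\xi)$, the sequence $(Z_t)$ is a finite Markov chain.

Cut the $T$ transitions into at most $2T/\ell$ blocks of length at most $\ell$, and fix $k$. The output is a function of the states at the block boundaries. The score of these states with respect to $\theta_k$ is a sum of martingale differences, one per block. For a block with initial state $Z$ and final state $Z'$, the difference is $\mathbb E[U\mid X,Z,Z']$, where

$$
U=\frac1\sigma\sum_t\nu_t^\top X\xi_t^{(k)},\qquad\xi_t^{(k)}=(J^\top)^k\xi_t.
$$

Here and in Steps 2 and 3, sums run over the block, and $\theta$ and $\xi$ are held fixed until we average over them. The Fisher information, averaged over $X$, is the sum of the second moments of these differences.

*Step 2: Splitting the noise.* Take fresh independent standard Gaussian matrices $N_t\in\mathbb R^{m\times h}$ and vectors $\nu_t^0,\nu_t^2\in\mathbb R^m$. Realize the noise in the block as

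$$
\nu_t=\frac{\nu_t^1+\nu_t^2}{\sqrt2},\qquad
\nu_t^1=\frac{N_tq_t}{\rho_t}+\sqrt{1-\frac{\|q_t\|^2}{\rho_t^2}}\ \nu_t^0,
$$

where the superscripts are labels. Conditionally on the past, $\nu_t^1$ and $\nu_t^2$ are independent standard Gaussians. Hence these vectors are mutually independent over the block and independent of $(X,Z)$, although $q_t$ is chosen adaptively. The law of the experiment is unchanged.

Put $G=\sum_t\nu_t^2(\xi_t^{(k)})^\top$. This is a Gaussian matrix with covariance at most $\lambda I$, where $\lambda$ is as in Lemma 5(b). Since $\mathbb E[\nu_t^2\mid X,Z,(\nu_j)_j]=\nu_t/\sqrt2$, and $Z'$ is a function of $(X,Z,(\nu_j)_j)$, we have

$$
\mathbb E[U\mid X,Z,Z']=\frac{\sqrt2}{\sigma}\,\mathbb E[\langle X,G\rangle\mid X,Z,Z']. \tag{11}
$$

Now define the noisy copies $X_t=X+\sigma N_t/(\sqrt2\rho_t)$, and let $\mathcal O=(Z,(X_t)_t)$. The observations become

$$
y_{t+1}=X_tq_t+\frac\sigma{\sqrt2}\Big(\sqrt{1-\|q_t\|^2/\rho_t^2}\ \nu_t^0+\nu_t^2\Big).
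$$

Thus $Z'$ is a function of $\mathcal O$ and $W=(\nu_t^0,\nu_t^2)_t$, and $W$ is independent of $(X,\mathcal O)$.

Comparing each $X_t$ with a centered Gaussian of the same noise variance, and using $\|X\|_F^2=h$, gives

$$
\mathsf I(X;\mathcal O)\le S_0+\frac h{\sigma^2}\sum_t\rho_t^2
\le S_0+\frac{h^2(8\ell+2\lambda)}{\sigma^2}. \tag{12}
$$

The last inequality uses $\sum_t\|\xi_t\|^2\le h\lambda$.

*Step 3: Information per block.* By (11), (12), Jensen's inequality, and Lemmas 4 and 5(a), the contribution of the block is at most

$$
\frac{24\lambda}{m\sigma^2}\Big(2S_0+\frac{h^2(8\ell+2\lambda)}{\sigma^2}\Big).
$$

Average over $\xi$ using Lemma 5(b), sum over blocks, and use $m\ge n/3$. The mean Fisher information for $\theta_k$ then satisfies

$$
\mathcal I_k\le\frac{CT}{n\sigma^2}\big(S+hb+\sigma^{-2}h^3\log h\big). \tag{13}
$$

*Step 4: The risk.* The van Trees inequality [22] bounds the Bayes mean-square error from below by the reciprocal of the prior information plus the mean Fisher information. Apply it to the boundary states, with $X$, $\xi$, and the other $\theta_j$ as independent side information. The likelihood is smooth in $\theta_k$, and the prior vanishes at its endpoints. Every estimator therefore satisfies

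$$
\mathbb E(\widehat\theta_k-\theta_k)^2\ge\frac1{\pi^2h^2+\mathcal I_k}.
$$

By (6), one entry of $\Theta$ equals $-\theta_k(h-k)/(2h+1/2)$. For $k\le h/2$, the coefficient has modulus at least $1/5$. Summing over these $h/2$ entries and using (13) proves (10). ∎

**Remark 1.** The entire past enters (12) only through the term $S_0$. This is why the loss does not fade as $T$ grows. The earlier data may determine $X$ almost exactly, but the learner retains at most $S_0$ nats about it.

**Remark 2.** The results of Sections III and IV also hold for the single-input LQR. Delete $w$, set $\gamma^{-2}=0$, and replace $2h+1/2$ by $H=2h+1$.

### A. Noise-Free Batch Data

The methods in [5], [6] reuse one noise-free batch. In the discrete-time counterpart, a similar product bound holds even if the batch is perfectly conditioned and stored free of charge.

**Theorem 2.** *Let $h$ be even with $4\le h\le n/4$. Suppose a randomized algorithm makes $N$ sequential passes over the exact transitions $(\mathbf e_i,F\mathbf e_i)$, $i=1,\dots,p$, and keeps $S$ bits between transitions. Suppose that, for every game (5) with $\|Y\|\le1/2$, it achieves $\|\widehat\Theta-\Theta(F)\|_F<n^{-3}/2$ with probability at least $2/3$. Then $NS\ge cnh$.*

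*Proof.* Deciding whether two privately held subsets of a $q$-element set intersect, with error at most $1/3$, requires $\Omega(q)$ bits of randomized communication [23]. Encode the subsets as zero-one matrices $E_1,E_2\in\mathbb R^{(m-h)\times h}$ whose last columns vanish. Then $q=(m-h)(h-1)\ge nh/8$. Set

$$
X=\operatorname{col}\big(E_1/n,\ (I-E_1^\top E_1/n^2)^{1/2}\big),\qquad
Y=\operatorname{col}(E_2/n,\ 0)\,J^\top .
$$

Since $\|E_i\|\le\sqrt{mh}\le n/2$, this is an admissible game. Lemma 2 gives $\mu_1=\langle E_1,E_2\rangle/n^2$. The corresponding gain entry is zero for disjoint sets and has modulus at least $n^{-3}$ otherwise.

The $z$-columns of $F$ depend only on $E_1$, and the remaining columns do not depend on $E_1$. The two parties can therefore simulate each pass by exchanging the memory twice. Hence $2NS+1\ge cq$, which proves the claim. ∎

## V. Memory-Limited Critic-Free Algorithm

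We now return to an arbitrary $\kappa$-regular game. The learner knows $\kappa$ and applies random signs. Throughout this section, $T\ge\kappa^C$ for a sufficiently large $C$. A *word* has $O(\log T)$ bits, so it can hold a polynomially bounded number to accuracy $T^{-a}$ for any fixed $a$.

The learner cannot store a model. Instead, it measures the entries of a rounded moment matrix whenever it needs them, in such a way that repeated measurements agree. It then corrects the resulting gain, a few rows of the plant at a time.

**Lemma 6.** *Let $\|\widetilde F-F\|\le\kappa^{-C}$, and suppose products of $\widetilde F$ and $\widetilde F^\top$ with vectors are available to word accuracy. Then $\Theta(\widetilde F)$, and the product of the corresponding $P$ with a given vector, can be computed to accuracy $T^{-a}$ for any fixed $a$. This takes $(\kappa\log T)^{O(1)}$ products and $O(sp)$ words.*

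*Proof.* Drop the tildes. Put $\Omega=BR_g^{-1}B^\top$ and $E=I+\Omega P$, so that $E^{-1}=I-BH^{-1}B^\top P$ and $A_*=E^{-1}A$. Define

$$
\mathcal L=\begin{bmatrix}I&\Omega\\0&A^\top\end{bmatrix},\qquad
\mathcal M=\begin{bmatrix}A&0\\-Q&I\end{bmatrix},\qquad
\mathcal U=\begin{bmatrix}I&0\\P&I\end{bmatrix}.
$$

Equation (2) gives the standard factorization

$$
\zeta\mathcal L-\mathcal M=
\begin{bmatrix}E&0\\A^\top P&I\end{bmatrix}
\begin{bmatrix}\zeta I-A_*&\zeta E^{-1}\Omega\\0&\zeta A_*^\top-I\end{bmatrix}\mathcal U^{-1}.
$$

By Lemma 1, the inverse of this pencil is bounded by $\kappa^{O(1)}$ on an annulus of width $\kappa^{-O(1)}$ around the unit circle. Moreover,

$$
\mathcal P:=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}(\zeta\mathcal L-\mathcal M)^{-1}\mathcal L\,d\zeta
=\mathcal U\begin{bmatrix}I&*\\0&0\end{bmatrix}\mathcal U^{-1}.
$$

The second block of $\mathcal U^{-1}(I-\mathcal P)\operatorname{col}(x,\pi)$ is $\pi-Px$. Hence $\pi=Px$ is the unique solution of

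$$
(I-\mathcal P)\operatorname{col}(0,\pi)=-(I-\mathcal P)\operatorname{col}(x,0). \tag{14}
$$

The singular values of this system lie between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$.

A consistent system with such singular values can be solved by Richardson iteration on its normal equations. The iteration stores a constant number of vectors and contracts by a factor $1-\kappa^{-O(1)}$ per step. Use it for (14). Apply $\mathcal P$ and $\mathcal P^\top$ by the trapezoidal rule with $\kappa^{O(1)}\log T$ nodes, and use the same iteration for the pencil at each node.

The nesting depth is constant, and each level amplifies rounding errors by at most $\kappa^{O(1)}$. Words of $O(\log T)$ bits therefore suffice. Finally, compute $PB$ column by column and use $\Theta=-H^{-1}(PB)^\top A$. ∎

Let $\chi_t=\operatorname{col}(\phi_t,x_{t+1})$, and let $\Gamma$ be its stationary second-moment matrix. Put $\eta=T^{-1/3}$ and $T_0=\lceil T^{3/4}\rceil$. A *probe* of entry $(i,j)$ averages $\chi_{t,i}\chi_{t,j}$ over the next $T_0$ steps.

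**Lemma 7.** *There is an event $\mathcal E$ of probability at least $1-T^{-3}$ on which the following statements hold.*

*(a) All $\|\chi_t\|\le T$, and every average of $\chi_t\chi_t^\top$ over at least $T_0$ consecutive steps is entrywise within $\eta/2$ of $\Gamma$.*

*(b) After a calibration with $O(p^4)$ probes, the learner has access to a fixed symmetric matrix $\bar\Gamma$ with $\|\bar\Gamma-\Gamma\|\le\kappa^{O(1)}\eta$. Reading an entry takes one probe and $O(1)$ additional words.*

*Proof.* (a) The process $\chi_t$ is a linear filter of independent Gaussians and signs, and its kernel has $\ell_1$ norm $\kappa^{O(1)}$. An entry of an average over $k$ steps is thus a quadratic form whose matrix $\mathcal A$ satisfies $\|\mathcal A\|_F\le\kappa^{O(1)}k^{-1/2}$. Its mean is within $\kappa^{O(1)}/k$ of the corresponding entry of $\Gamma$.

By the Hanson–Wright inequality [24], such a form deviates from its mean by more than $Ca\|\mathcal A\|_F$ with probability at most $2e^{-a}$, for $a\ge1$. Take $a=8\log T$ and a union bound over all entries and all windows, including those of length one.

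(b) Let $q\le4p^2$ be the number of entries of $\Gamma$. Consider the grids

$$
\mathcal Z_l=8\eta\big(l+(q+1)\mathbb Z\big),\qquad l=0,\dots,q.
$$

For each $l$, probe all entries in turn. Retain the first $l$ for which every probe is farther than $2\eta$ from $\mathcal Z_l$.

On $\mathcal E$, every probe has error at most $\eta$, including rounding. Each true entry lies within $3\eta$ of at most one grid, so some grid is accepted. For an accepted grid, every true entry is farther than $\eta$ from the grid. All later probes of that entry therefore fall in the same cell as the entry itself. Define $\bar\Gamma_{ij}$ to be the left endpoint of that cell. ∎

Let $\bar\Sigma$ and $\bar\Gamma_+$ be the blocks of $\bar\Gamma$ that approximate $\Sigma$ and $F\Sigma$, and define $\bar F=\bar\Gamma_+\bar\Sigma^{-1}$. On $\mathcal E$,

$$
\|\bar\Sigma^{-1}-\Sigma^{-1}\|+\|\bar F-F\|\le\kappa^{O(1)}\eta. \tag{15}
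$$

These matrices are never stored. Their products with vectors are computed from probes by one more level of Richardson iteration.

Fix an integer $1\le r\le n$. Partition the rows of $F$ into $r$ groups of size at most $\lceil n/r\rceil$, with coordinate projections $\Pi_1,\dots,\Pi_r$. Put $T_1=\lfloor(T-T^{7/8})/r\rfloor$.

---

**Algorithm 1: Memory-Limited Critic-Free Learning**

**Input:** Anchor $\Theta_{\rm a}$, bound $\kappa$, trajectory length $T$, number of groups $r$.

1. Calibrate the grid as in Lemma 7.
2. Compute $\bar\Theta=\Theta(\bar F)$ by Lemma 6, and set $\widehat\Theta\leftarrow\bar\Theta$.
3. For $i=1,\dots,r$:
   - Compute and store the nonzero rows of $\Pi_i\bar F$.
   - Over the next $T_1$ steps, accumulate the sum in
   $$\Delta_i=\frac1{T_1}\sum_t\Pi_i(x_{t+1}-\bar F\phi_t)\phi_t^\top\,\bar\Sigma^{-1},$$
   and apply $\bar\Sigma^{-1}$ afterward.
   - Set $\widehat\Theta\leftarrow\widehat\Theta+\Theta(\bar F+\Delta_i)-\bar\Theta$. Erase $\Pi_i\bar F$ and $\Delta_i$.

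**Output:** The projection of $\widehat\Theta$ onto the Frobenius ball of radius $\kappa^5$.

---

All iteration counts are fixed in advance, so the schedule is deterministic. If calibration fails or a register overflows, the output is zero.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for $T\ge\kappa^C$.*

*(a) Algorithm 1 uses at most $C(n/r+s)p\log T$ bits. On every $\kappa$-regular game,*

$$
\sqrt{\mathsf R}\le\sqrt{r\mathsf V/T}+T^{-3/5}. \tag{16}
$$

*(b) For every integer $\tau\ge1$, there is a learner with random-sign inputs and at most $C\tau sp\log T$ bits that satisfies (16) with $r=1$ on every $\kappa$-regular game with $\|A_*^\tau\|\le1/T$.*

*Proof.* (a) The stored objects are a constant number of row groups, gains, and samples, together with the workspace of Lemma 6. This gives the memory bound. There are $(\kappa\log T)^{O(1)}$ probes, which consume at most $T^{7/8}$ steps. The schedule therefore fits within $T$ steps.

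For the $i$th accumulation period, define

$$
E_i=\frac1{T_1}\sum_t\Pi_iDg_t\phi_t^\top\Sigma^{-1}.
$$

Since $Dg_t=x_{t+1}-F\phi_t$, Lemma 7(a) gives $\|E_i\|\le\kappa^{O(1)}\eta$ on $\mathcal E$. Together with (15), it also gives

$$
\Delta_i=\Pi_i(F-\bar F)+E_i+O(\kappa^{O(1)}\eta^2). \tag{17}
$$

Expand every gain in Algorithm 1 around $F$, using Lemma 1. Because $\sum_i\Pi_i=I$, the first-order error of $\bar F$ cancels. On $\mathcal E$, before the final projection,

$$
\widehat\Theta-\Theta(F)=\sum_{i=1}^r\Theta'(F)[E_i]+O(\kappa^{O(1)}T^{-2/3}). \tag{18}
$$

The leading term is a sum of martingale differences over deterministic times. Since $x_0=0$, we have $\mathbb E\phi_t\phi_t^\top\preceq\Sigma$. Since $D$ is diagonal, (3) is a sum of separate contributions from the rows, and each row is used for exactly $T_1$ steps. Consequently,

$$
\mathbb E\Big\|\sum_i\Theta'(F)[E_i]\Big\|_F^2\le\frac{\mathsf V}{T_1}\le\frac{r\mathsf V}T\big(1+CT^{-1/8}\big).
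$$

The final ball contains $\Theta(F)$, so projection does not increase the error. The complement of $\mathcal E$ contributes at most $4\kappa^{10}T^{-3}$ to the risk. Using $r\mathsf V\le\kappa^{O(1)}$, we obtain

$$
\sqrt{\mathsf R}\le\sqrt{r\mathsf V/T}+\kappa^{O(1)}T^{-5/8}.
$$

This proves (16) when $C$ is large enough.

(b) If $\tau>n$, use (a) with $r=1$. Otherwise, let $\mathcal D$ be the operator obtained by solving (4) for $\Theta'$, evaluating it at $\bar F$, and keeping the terms with $j\le\tau$. At $F$, the omitted terms have total norm at most $\kappa^{O(1)}/T$. Lemma 1 and (15) therefore give $\|\mathcal D-\Theta'(F)\|\le\kappa^{O(1)}\eta$.

Take $r=1$ and replace the update by $\widehat\Theta=\bar\Theta+\mathcal D[\Delta_1]$. By (17), expansion (18) still holds, and so does the risk bound.

It remains to compute this update without storing $\Delta_1$. Let $\Lambda=[\Lambda_0\cdots\Lambda_\tau]$ and $\Upsilon=[\Upsilon_0\cdots\Upsilon_\tau]$, evaluated at $\bar F$. By (4), only $\Lambda^\top\Delta_1$ and $\Delta_1\Upsilon$ are needed. Store $\Lambda$, $\bar F^\top\Lambda$, and $\bar\Sigma^{-1}\Upsilon$, and accumulate

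$$
\sum_t\Lambda^\top(x_{t+1}-\bar F\phi_t)\phi_t^\top,
\qquad
\sum_t\chi_t\phi_t^\top\bar\Sigma^{-1}\Upsilon .
$$

These arrays occupy $O(\tau sp)$ words. The remaining multiplications are performed afterward, using probes and Lemma 6. ∎

**Remark 3.** The burn-in $\kappa^C$ is polynomial, but its exponent is large and has not been optimized. Algorithm 1 establishes what limited memory can achieve and is not proposed as a practical implementation.

## VI. Memory–Sample Tradeoff Analysis

Consider one scalar control and one scalar disturbance. Define the *price of memory* by

$$
\mathsf P(S,\tau)=\inf_{(S,b)\text{-learners}}\ \sup_{\text{games}}\ \frac{T\,\mathsf R}{1+\mathsf V}.
$$

The supremum is over all $\kappa$-regular games with $n$ states and $\|A_*^\tau\|\le1/T$. The value $\tau=\infty$ imposes no settling condition. The added $1$ accommodates games with $\mathsf V=0$.

**Corollary 1.** *Let $n\ge12$, $\kappa\ge Cn$, $T\ge\kappa^C$, $2\le b\le\log T$, and $8\le\tau\le\infty$.*

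*(a) If $Cn\log T\le S\le n^2$, then*

$$
c\,\frac{n^2}S\ \le\ \mathsf P(S,\infty)\ \le\ C\,\frac{n^2\log T}S. \tag{19}
$$

*(b) Put $\tau_0=\min\{n,\tau\}$. For every $S$,*

$$
\mathsf P(S,\tau)\ge c\,\frac{n\tau_0}{S+\tau_0\log T}.
$$

*If $S\ge Cn\tau_0\log T$, then $\mathsf P(S,\tau)\le1+T^{-1/5}$.*

*Proof.* Let $h$ be the largest even integer at most $\min\{n/3,\tau/2\}$, and take $\sigma=h$. By Lemmas 2 and 3, the family $\mathcal F(n,h,h)$ belongs to the class and has $1+\mathsf V\le C\sigma^2$. For $T\ge n^5$, the second term in (10) is the smaller one. Its memory denominator is $S+hb+h\log h\le S+2h\log T$. This proves both lower bounds.

By (16) and the Cauchy–Schwarz inequality,

$$
T\mathsf R\le(r+T^{-1/5})(1+\mathsf V).
$$

For (19), use groups of order $S/(n\log T)$ rows. For the last claim, use Theorem 3(b) if $\tau\le n$, and Theorem 3(a) with $r=1$ otherwise. ∎

## VII. Illustrative Example

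We evaluate the bounds in three regimes. In each, $s=2$, $b=O(\log n)$, $\kappa$ is polynomial in $n$, and $T$ is a sufficiently large fixed power of $n$. The learner has $S=C_1n\log^2n$ bits for a sufficiently large constant $C_1$, which is policy-sized up to logarithms.

**Case I** *(long delay, high noise):* Take $\mathcal F(n,h,h)$ with $h$ close to $n/3$. By Theorem 1, every such learner exceeds the benchmark on some member by a factor of order at least $n/\log^2n$. Algorithm 1 stays within a factor $O(n/\log n)$. With $O(n^2\log n)$ bits, it attains the benchmark to first order without knowing the structure of the family.

**Case II** *(unit noise):* Take $\sigma=1$ and $h$ close to $n^{1/3}$. The memory denominator in (10) is $O(n\log^2n)$, so the loss is at least of order $n^{1/3}/\log^2n$. A polynomial gap therefore does not require large noise. We do not know whether this exponent is optimal at unit noise.

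**Case III** *(fast closed loop):* Suppose $\|A_*^t\|\le C_0\rho^t$, with $C_0$ and $\rho<1$ independent of $n$. Then $\tau=O(\log n)$. By Theorem 3(b), the learner attains the benchmark, including its leading constant, even if $A$ and $P$ are dense and unstructured.

## VIII. Conclusion

A nuisance parameter that has no effect on the policy may still have to be remembered if the policy is to be learned efficiently. For regular discrete-time games with one control and one disturbance, bounded quantized inputs, and a polynomial burn-in, keeping $S$ bits costs a worst-case factor $n^2/S$ in mean-square gain error. This holds, up to $O(\log T)$, from policy-sized to critic-sized memory. The memory needed to avoid the cost is $n\min\{n,\tau\}$ up to the same factor, where $\tau$ is the settling time of the optimal closed loop. The continuous-time counterpart and the exact tradeoff at unit noise remain open.
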